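\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof for Robust Submodular Maximization\\ under Multiple Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iyer showed that the minimum of $k$ monotone submodular functions can be maximized to within $1-\epsilon$ under $l$ knapsack constraints, if each budget may be exceeded by a factor $O(\ln(k/\epsilon))$ independent of $l$. That proof uses the multilinear extension, the continuous greedy algorithm and a randomized rounding theorem. We give a short, elementary proof which uses no outside result. The algorithm guesses the heavy elements of an optimal set, and then adds any light element that does not increase a certain potential. One averaging step shows that such an element exists. The algorithm is deterministic and exceeds the budgets by a factor of at most $\log_2(8k/\epsilon)$. Without guessing heavy elements the factor is $\log_2(8kl/\epsilon)$, which improves Iyer's $O(l\ln(k/\epsilon))$ bound for discrete greedy. Bi-criteria guarantees for robust submodular cover and robust submodular knapsack follow.
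\end{abstract}

\section{Introduction}
Many selection tasks in machine learning ask for a subset that does well on several measures of coverage while using little of several resources. Such measures are commonly modeled by submodular functions. Let $V$ be a ground set of $n$ elements. For $g:2^V\to\mathbb R_{\ge0}$, write $X+v=X\cup\{v\}$, $g(v)=g(\{v\})$ and $g(v\mid X)=g(X+v)-g(X)$. The function $g$ is \emph{monotone} if these gains are non-negative, and \emph{submodular} if $g(v\mid X)\ge g(v\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$.

Let $g_1,\dots,g_k$ and $f_1,\dots,f_l$ be monotone submodular with $f_j(\emptyset)=0$, and let $w_j(X)=\sum_{v\in X}w_j(v)$ be non-negative modular functions. We consider three problems from the framework of Iyer~\cite{iyer}:
\begin{align*}
\textsc{Robust-SubMax:}\quad&\max_{X\subseteq V}\ \min_i g_i(X)\quad\text{s.t. } w_j(X)\le b_j,\ \ j=1,\dots,l,\\
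\textsc{Robust-scsc:}\quad&\min_{X\subseteq V}\ \max_j f_j(X)\quad\text{s.t. } g_i(X)\ge c_i,\ \ i=1,\dots,k,\\
\textsc{Robust-scsk:}\quad&\max_{X\subseteq V}\ \min_i g_i(X)\quad\text{s.t. } f_j(X)\le b_j,\ \ j=1,\dots,l.
\end{align*}
Of the several theorems in~\cite{iyer}, we take the main one to be the guarantee for \textsc{Robust-SubMax} under multiple knapsacks (Theorem~10, in Section~4 there). It gives a $(1-\epsilon,O(l\ln\frac k\epsilon))$ bi-criteria approximation by a discrete algorithm, and a $(1-\epsilon,O(\ln\frac k\epsilon))$ approximation by a continuous one. For general $k$ and $l$, all the bounds in~\cite{iyer} for \textsc{Robust-scsc} and \textsc{Robust-scsk} that avoid a factor $l$ are deduced from it.

\subsection{Motivating Applications}
\noindent\textbf{Robust Observation Selection: } In sensor placement, each $g_i$ measures the information gathered about one quantity, and the worst of these should be large~\cite{krause}. Separate limits on money, power and bandwidth give an instance of \textsc{Robust-SubMax}.

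\smallskip
\noindent\textbf{Robust Data Subset Selection: } In the speech application of~\cite{iyer}, the $g_i$ score a training set under perturbed features and the $f_j$ measure its vocabulary. This is an instance of \textsc{Robust-scsk}.

\subsection{Related Work}
\noindent\textbf{Robust Submodular Maximization: } Krause et al.~\cite{krause} handle a cardinality constraint by truncating the $g_i$ at a guessed optimum, summing them, and applying Wolsey's greedy covering algorithm~\cite{wolsey}. Anari et al.~\cite{anari} treat matroids and a single knapsack. We use the same truncation, and a list of guesses like the one in~\cite{anari}. Iyer's first bound merges the $l$ knapsacks into one and invokes~\cite{anari}. The second runs the continuous greedy algorithm of~\cite{anari} and then the rounding of Kulik et al.~\cite{kulik}. That rounding requires $l$ to be a constant, and it involves enumeration, concentration bounds and a repair step.

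\smallskip
\noindent\textbf{Multiple Knapsack Constraints: } Another route to the second bound is to apply a constant-factor algorithm $O(\ln(k/\epsilon))$ times to the truncated sum. The difficulty then lies in that algorithm, whose factor must not depend on $l$. One can use~\cite{kulik}, or the dynamic program of Mizrachi et al.~\cite{mizrachi}, which is analyzed by a factor-revealing linear program. For a related labeling problem, Chen et al.~\cite{chen} recently gave a combinatorial algorithm with a considerably more involved potential. Enumerating heavy elements is standard in this area~\cite{kulik,lee,mizrachi}, and we borrow it.

\smallskip
\noindent\textbf{Multiplicative Updates: } The closest argument to ours is that of Azar and Gamzu~\cite{azar}, for one objective under packing constraints. Their analysis bounds a sum of exponential weights by a power of the factor by which the residual value has fallen. Our potential expresses the same relation, and Young~\cite{young} uses an invariant of this kind for mixed packing and covering linear programs. Azar and Gamzu reach the relation through a best-ratio rule, a bound on the optimum in terms of that ratio, a recurrence for the weights and an integral estimate. Their theorem could be combined with enumeration and repetition to give Iyer's. We instead use the relation itself as the test for accepting an element. One averaging step then replaces that chain of estimates, and no repetition is needed.

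\subsection{Our Contributions}
The ingredients credited above are known. Our contribution is a short and complete proof built from them, which also gives stronger bounds (Table~\ref{tab}).
\begin{itemize}
\item \textsc{Robust-SubMax:} Both parts of Iyer's theorem follow from one lemma, at two values of one parameter. The proof consists of Section~\ref{sec:alg} and the guessing step in Section~\ref{sec:prelim}. It uses no relaxation, rounding or randomness, and the exponent of the running time does not depend on $k$ or $\epsilon$. Like the original, the second part takes polynomial time when $l$ is a constant. We check separately that it cannot do so for unrestricted $l$ unless $\mathrm P=\mathrm{NP}$.
\item \textsc{Robust-scsc} and \textsc{Robust-scsk:} We recover the bi-criteria guarantees that~\cite{iyer} derives from this theorem. The results of~\cite{iyer} that do not depend on it, such as those on robust minimization, are not treated here.
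\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Number of knapsacks & Iyer~\cite{iyer} & Theorem~\ref{thm:main}\\ \hline
$l$ unbounded & $O(l\ln(k/\epsilon))$, deterministic & $\log_2(8kl/\epsilon)$, deterministic\\
$l$ constant & $O(\ln(k/\epsilon))$, randomized & $\log_2(8k/\epsilon)$, deterministic\\ \hline
\end{tabular}
\caption{Budget factors with which \textsc{Robust-SubMax} is solved to within $1-\epsilon$.}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}
Functions are given by value oracles, and running time counts oracle calls and arithmetic operations. We write $\log$ for $\log_2$ and $\OPT$ for the optimal value. We assume $0<\epsilon\le1/2$, since a solution for $\epsilon=1/2$ serves for any larger $\epsilon$.

\smallskip
\noindent\textbf{Bi-criteria Approximation: } A $(1-\epsilon,\alpha)$ approximation for \textsc{Robust-SubMax} or \textsc{Robust-scsk} finds a set of value at least $(1-\epsilon)\OPT$ that satisfies the constraints with budgets $\alpha b_j$. An $(\alpha,1-\epsilon)$ approximation for a feasible instance of \textsc{Robust-scsc} finds a set $X$ of cost at most $\alpha\,\OPT$ with $g_i(X)\ge(1-\epsilon)c_i$ for all $i$.

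\smallskip
\noindent\textbf{Guessing the Optimum: } For non-negative monotone submodular functions $h=(h_1,\dots,h_m)$, let $\Gamma(h)$ consist of the $O(mn^2/\epsilon)$ numbers $t\epsilon h_i(v)/2$, where $h_i(v)>0$ and $t=1,\dots,\lceil 2n/\epsilon\rceil$. Suppose that $z=h_i(X)>0$ and $X\neq\emptyset$. If $v\in X$ maximizes $h_i(v)$, then $h_i(v)\le z\le n\,h_i(v)$. Rounding $z$ down and up to multiples of $\epsilon h_i(v)/2$ shows that
\begin{equation}\label{eq:grid}
\Gamma(h)\ \text{ meets both }\ [(1-\epsilon/2)z,\ z]\ \text{ and }\ [z,\ (1+\epsilon/2)z].
\end{equation}

\section{\textsc{Robust-SubMax}}
A zero budget is handled by deleting the elements of positive weight in that knapsack. After scaling the other budgets, the problem is
\[
\max_{X\subseteq V}\ \min_i g_i(X)\quad\text{s.t. } w_j(X)\le1,\ \ j=1,\dots,l.
\]
We call a set \emph{feasible} if it satisfies these constraints.

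\begin{theorem}\label{thm:main}
For every integer $p\ge1$, \textsc{Robust-SubMax} has a deterministic $(1-\epsilon,\alpha_p)$ approximation running in time $(n+1)^{l(p-1)}\,\mathrm{poly}(n,k,l,p,1/\epsilon)$, where
\[
\alpha_p=\log\frac{4k}{\epsilon}+\frac{\log(2l)}{p}.
\]
In particular:
\begin{enumerate}
\item $p=1$ gives a $(1-\epsilon,\log(8kl/\epsilon))$ approximation, in polynomial time for arbitrary $l$.
\item $p=\lceil\log(2l)\rceil$ gives a $(1-\epsilon,\log(8k/\epsilon))$ approximation, in polynomial time for constant $l$.
\end{enumerate}
\end{theorem}
Since $k/\epsilon\ge2$, the two factors are at most $(4+\log l)\log(k/\epsilon)$ and $4\log(k/\epsilon)$. They therefore imply both parts of Iyer's theorem.

\subsection{Hardness with Unbounded $l$}
In~\cite{iyer}, the assumption that $l$ is a constant enters through the rounding of~\cite{kulik}. The next result shows that it cannot simply be dropped. It adapts a reduction of Chekuri and Khanna~\cite{ck}, and it is not used in the proof of Theorem~\ref{thm:main}.

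\begin{theorem}
Fix an integer $B\ge1$ and let $l$ be part of the input. Unless $\mathrm P=\mathrm{NP}$, \textsc{Robust-SubMax} has no polynomial-time $(1/2,B)$ approximation, even when $k=1$ and $g_1(X)=|X|$.
\end{theorem}
\begin{proof}
Given a graph on $V$ with independence number $a$, impose $|X\cap Q|\le1$ for every clique $Q$ of size $B+1$. Independent sets are feasible, so the algorithm finds $N\ge a/2$ vertices containing no such clique. Among them we can find an independent set of size at least $N^{1/B}/2$, by induction on $B$. For $B=1$, take them all. For $B>1$, if one of them has at least $N^{1-1/B}$ neighbors among the others, recurse on those neighbors. Otherwise any maximal independent subset is large enough. This approximates maximum independent set within $4n^{1-1/B}$. However, approximating it within $n^{1-\eta}$ is NP-hard for every fixed $\eta>0$~\cite{zuckerman}.
\end{proof}
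The same reduction excludes randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\subsection{Potential Based Greedy Algorithm}\label{sec:alg}
Fix targets $c_1,\dots,c_k>0$ and a tolerance $\delta\in(0,1)$. Let $L$ be the set of \emph{light} elements, those with $w_j(v)\le1/p$ for all $j$, and call the other elements \emph{heavy}. Define the deficit, the load and the potential of a set by
\[
D(X)=\sum_{i=1}^k\max\Bigl\{0,\,1-\frac{g_i(X)}{c_i}\Bigr\},\qquad
W(X)=\sum_{j=1}^l\ \prod_{v\in X\cap L}\bigl(1+p\,w_j(v)\bigr),\qquad
P=D^p\,W.
\]
Algorithm~\ref{alg} never lets $P$ increase, so the load can grow only as the deficit shrinks.

\begin{algorithm}[h]
\caption{Potential Based Greedy}\label{alg}
\begin{algorithmic}[1]
\FOR{each feasible set $S\subseteq V\setminus L$}
\STATE $X\leftarrow S$
\WHILE{$D(X)>\delta$ and some $v\in L\setminus X$ has $P(X+v)\le P(X)$}
\STATE $X\leftarrow X+v$
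\ENDWHILE
\STATE If $D(X)\le\delta$, return $X$.
\ENDFOR
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem}
(a) If some feasible set $X^*$ has $g_i(X^*)\ge c_i$ for all $i$, then Algorithm~\ref{alg} returns a set.
(b) Any returned set $X$ satisfies $g_i(X)\ge(1-\delta)c_i$ for all $i$, and $w_j(X)\le\log(2k/\delta)+\log(2l)/p$ for all $j$.
\end{lemma}
\begin{proof}
(a) It suffices to show that for $S=X^*\setminus L$, the while loop cannot stop with $D(X)>\delta$. So let $X\supseteq S$ with $D(X)>\delta$, and put $R=X^*\setminus X\subseteq L$. For $v\in R$, define $x_v\ge0$ and $y_v\in[0,1]$ by
\[
W(X+v)=(1+x_v)\,W(X),\qquad D(X+v)=(1-y_v)\,D(X).
\]
Adding $v$ raises the $j$th term of $W(X)$ by the fraction $p\,w_j(v)$. Since $w_j(R)\le1$ for every $j$, we get $\sum_{v\in R}x_v\le p$.

If the $i$th term of $D(X)$ is $d>0$, adding $v$ lowers it by $\min\{d,\ g_i(v\mid X)/c_i\}$. These amounts sum over $R$ to at least $d$, because submodularity and monotonicity give
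\[
\sum_{v\in R}g_i(v\mid X)\ \ge\ g_i(X^*)-g_i(X)\ \ge\ c_i\,d.
\]
Summing over $i$, we get $\sum_{v\in R}y_v\ge1$.

Hence $R$ is non-empty and some $v\in R$ has $x_v\le p\,y_v$. The loop can continue with this element, since
\[
\frac{P(X+v)}{P(X)}=(1+x_v)(1-y_v)^p\le e^{x_v-p\,y_v}\le1.
\]

(b) The first claim holds because each term of $D(X)$ is at most $\delta$. The second is clear if $X=S$. Otherwise write $X=Y+v$, where $v$ was added last, so that $D(Y)>\delta$. Since $2^t\le1+t$ for $t\in[0,1]$,
\[
\delta^p\,2^{\,p\,w_j(Y\cap L)}\ \le\ P(Y)\ \le\ P(S)\ \le\ k^p\,l.
\]
Taking logarithms gives
\[
w_j(X)=w_j(S)+w_j(Y\cap L)+w_j(v)\ \le\ 1+\Bigl(\log\frac k\delta+\frac{\log l}{p}\Bigr)+\frac1p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $c\in\Gamma(g)$, run Algorithm~\ref{alg} with $c_1=\dots=c_k=c$ and $\delta=\epsilon/2$. Among the returned sets and $\emptyset$, output one that maximizes $\min_i g_i$. By Lemma~\ref{lem}(b), it has weight at most $\alpha_p$ in every knapsack. If $\emptyset$ is optimal, the output has value at least $\OPT$. Otherwise, by~\eqref{eq:grid}, some $c$ lies in $[(1-\epsilon/2)\OPT,\ \OPT]$. By Lemma~\ref{lem}, that run returns a set of value at least $(1-\epsilon/2)^2\OPT\ge(1-\epsilon)\OPT$.

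For each $j$, a feasible set has at most $p-1$ elements with $w_j(v)>1/p$. Hence $|S|\le l(p-1)$, and there are at most $(n+1)^{l(p-1)}$ sets $S$ to try. Each needs $O(n^2)$ evaluations of $P$.
\end{proof}

\section{\textsc{Robust-scsc} and \textsc{Robust-scsk}}
We now allow submodular costs $f_j$. Following~\cite{ib,iyer}, we replace them by one of two standard surrogates.

\smallskip
\noindent\textbf{Modular Upper Bound: } Let $\kappa$ be the largest curvature of the $f_j$, that is, the least $\kappa\in[0,1]$ with $f_j(v\mid V\setminus\{v\})\ge(1-\kappa)f_j(v)$ for all $j$ and $v$. Put $K(n,\kappa)=1/(1-\kappa+\kappa/n)$ and $m_j(X)=\sum_{v\in X}f_j(v)$. Then $f_j\le m_j\le K(n,\kappa)f_j$~\cite{ijb}. The first inequality is subadditivity. For the second, build $X$ starting from its element of largest singleton value, which gives $f_j(X)\ge(1-\kappa)m_j(X)+\kappa\,m_j(X)/n$.

\smallskip
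\noindent\textbf{Ellipsoidal Approximation: } Given a monotone submodular $f$ with $f(\emptyset)=0$, the algorithm of Goemans et al.~\cite{goemans} computes in polynomial time a modular $u\ge0$ such that $\sqrt{u(X)}\le f(X)\le\gamma\sqrt{u(X)}$ for all $X$, where $\gamma=O(\sqrt n\log n)$.

\begin{corollary}\label{cor}
Let $\beta=\min\{K(n,\kappa)\,\alpha_p,\ \gamma\sqrt{\alpha_p}\}$. Within the time bound of Theorem~\ref{thm:main}, there is a $(1-\epsilon,\beta)$ approximation for \textsc{Robust-scsk} and a $((1+\epsilon)\beta,1-\epsilon)$ approximation for \textsc{Robust-scsc}.
\end{corollary}
With $p=\lceil\log(2l)\rceil$, the factor $\beta$ is $O(\log(k/\epsilon))$ for modular costs. For submodular costs it is both $O(K(n,\kappa)\log(k/\epsilon))$ and $O(\sqrt n\log n\sqrt{\log(k/\epsilon)})$. These are the bounds free of $l$ in Theorem~13 (Case~III) and Theorem~16 (Case~II) of~\cite{iyer}. The curvature bound is printed there without the $O(\cdot)$, which it inherits from Theorem~10. With $p=1$, the same bounds hold in polynomial time for arbitrary $l$, with $kl$ in place of $k$.

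\begin{proof}
The surrogates provide modular functions $u_j$ with $u_j\le f_j^{\,r}\le\rho\,u_j$, where $(r,\rho)$ is $(1,K(n,\kappa))$ or $(2,\gamma^2)$. Choose the pair for which $\beta=(\rho\alpha_p)^{1/r}$, and consider the knapsack constraints $u_j(X)\le b_j^r$. They hold for every set with $f_j(X)\le b_j$ for all $j$. Conversely, $u_j(X)\le\alpha_p b_j^r$ implies $f_j(X)\le\beta b_j$. Theorem~\ref{thm:main} now gives the claim for \textsc{Robust-scsk}.

For \textsc{Robust-scsc}, discard any target $c_i\le0$. If the set $\{v: f_j(v)=0\text{ for all }j\}$ meets the targets, output it. Otherwise $\OPT>0$. For each $b\in\Gamma(f)$, run Algorithm~\ref{alg} with weights $w_j=u_j/b^r$, the given targets and $\delta=\epsilon/2$, and output the cheapest returned set. By Lemma~\ref{lem}(b), every returned set has $g_i(X)\ge(1-\epsilon)c_i$ for all $i$. By~\eqref{eq:grid}, some $b$ lies in $[\OPT,\ (1+\epsilon)\OPT]$. For this $b$ an optimal set is feasible for the knapsacks, so by Lemma~\ref{lem} the run returns a set of cost at most $\beta b\le(1+\epsilon)\beta\,\OPT$.
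\end{proof}

\section{Conclusions}
Both bi-criteria bounds for \textsc{Robust-SubMax} under multiple knapsacks follow from one fact: while a deficit remains, some missing element of an optimal set does not increase $D^pW$. The number of knapsacks affects the guarantee only through the additive term $\log(2l)/p$, which enumeration makes as small as desired. We have not optimized the constants or evaluated the algorithm empirically. The case $p=1$ enumerates no heavy elements and would be the natural one to test on the applications in~\cite{iyer}.

\begin{thebibliography}{99}
\bibitem{anari} N.~Anari, N.~Haghtalab, J.~Naor, S.~Pokutta, M.~Singh and A.~Torrico. Structured robust submodular maximization: offline and online algorithms. \emph{AISTATS}, 2019. arXiv:1710.04740.
\bibitem{azar} Y.~Azar and I.~Gamzu. Efficient submodular function maximization under linear packing constraints. \emph{ICALP}, 2012. arXiv:1007.3604.
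\bibitem{ck} C.~Chekuri and S.~Khanna. On multidimensional packing problems. \emph{SIAM Journal on Computing}, 33(4), 2004.
\bibitem{chen} S.~Chen, S.~Gao, Z.~Jiang and W.~Yang. A combinatorial $(1/2-\varepsilon)$-approximation for $k$-submodular maximization under multiple knapsacks. arXiv:2610.24505, 2026.
\bibitem{goemans} M.~Goemans, N.~Harvey, S.~Iwata and V.~Mirrokni. Approximating submodular functions everywhere. \emph{SODA}, 2009.
\bibitem{iyer} R.~Iyer. A unified framework of constrained robust submodular optimization with applications. arXiv:1906.06393, 2019.
\bibitem{ib} R.~Iyer and J.~Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. \emph{NIPS}, 2013.
\bibitem{ijb} R.~Iyer, S.~Jegelka and J.~Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. \emph{NIPS}, 2013.
\bibitem{krause} A.~Krause, H.~B.~McMahan, C.~Guestrin and A.~Gupta. Robust submodular observation selection. \emph{Journal of Machine Learning Research}, 9, 2008.
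\bibitem{kulik} A.~Kulik, H.~Shachnai and T.~Tamir. Approximations for monotone and non-monotone submodular maximization with knapsack constraints. arXiv:1101.2940. Preliminary version in \emph{SODA}, 2009.
\bibitem{lee} J.~Lee, V.~Mirrokni, V.~Nagarajan and M.~Sviridenko. Non-monotone submodular maximization under matroid and knapsack constraints. \emph{STOC}, 2009. arXiv:0902.0353.
\bibitem{mizrachi} E.~Mizrachi, R.~Schwartz, J.~Spoerhase and S.~Uniyal. A tight approximation for submodular maximization with mixed packing and covering constraints. \emph{ICALP}, 2019. arXiv:1804.10947.
\bibitem{wolsey} L.~A.~Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica}, 2(4), 1982.
\bibitem{young} N.~E.~Young. Sequential and parallel algorithms for mixed packing and covering. \emph{FOCS}, 2001. arXiv:cs/0205039.
\bibitem{zuckerman} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3, 2007.
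\end{thebibliography}
\end{document}
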